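# A Note on Dependent Asynchronous Adversaries: The Least Possible Data Loss in the Hayashi–Yoshida Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Some observations cancel from the Hayashi–Yoshida (H–Y) estimator. Georgiadis called them *nonextant data points*. He showed that they make up at least 25% of the data when the observation times are independent Poisson processes of rates $a$ and $b$. We determine how far this loss can be lowered when both inputs remain Poisson and asynchronous but may depend on each other.

Let $a<b$. If an adversary generates one input in real time while watching the other, the infimum of the loss is exactly
$$\frac{b-a}{a+b}\Big(1-\frac ab\Big)^{b/(b-a)},$$
whichever input it controls. Under arbitrary dependence, the loss can vanish if and only if the rates are equal. For $b/a=1+\delta$ and $\delta\to0$, its infimum is
$$\left(\frac{(1+o(1))\,\delta^2}{2\log^2(1/\delta)}\right)^{1/\delta}.$$
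Thus, near equal rates, knowledge of the future roughly squares the least possible loss.

## 1 Introduction

The estimator of Hayashi and Yoshida [1] measures the covariation of two prices observed at different times. It adds the products of increments over overlapping intervals. The sum telescopes, and several telescoped forms are listed in [2]. Georgiadis [3] observed that some prices disappear from it altogether. For independent Poisson inputs he found their proportion to be
$$f(a,b)=\frac{a^3+b^3}{(a+b)^3}\ \ge\ \frac14 .$$

This formula rests on two assumptions:

- each input is a Poisson process;
- the inputs are independent.

The second fails as soon as trades in one security respond to trades in the other, and dependence between time stamps is itself an object of lead–lag analysis [4]. We therefore ask how much loss the first assumption forces on its own. We know of no earlier bound for this problem.

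Dependent pairs of Poisson processes are classical; see, for example, [5]. Couplings of different rates have been built for deterministic thinning [6], for thickening [7], and from particle systems [8]. Those works have other objectives.

We borrow two ideas. The first is the barrier solution of the Skorokhod embedding problem, due to Root [9] and shown to be optimal by Rost [10]. Our first stopping rule is of that type. The second is that the law of a point process depends only on its intensity given its own past [11]. This lets one hidden mechanism compensate for another. We prove directly what we need of both.

### 1.1 Structure of paper

We begin with the definitions, an example with no loss, and two reductions.

Second, we solve the problem for an *adaptive* adversary at all rates (Theorem 3).

Third, we give lower bounds for a *clairvoyant* adversary, which may use any coupling (Proposition 4). We then describe an algorithm that matches them near equal rates (Theorem 9).

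Finally, we compare the formulas numerically. An elementary computation is left to the appendix.

## 2 Preliminaries: definitions, remarks and examples

### 2.1 Original version

Let $\Pi^{(1)},\Pi^{(2)}\subset(0,\infty)$ be disjoint sets of observation times, with observation intervals $I^{(1)}_i$ and $I^{(2)}_j$. The H–Y estimator is
$$\sum_{i,j}\Delta P^{(1)}_i\,\Delta P^{(2)}_j\,\mathbf 1\{I^{(1)}_i\cap I^{(2)}_j\ne\emptyset\}.$$

Label the points of $\Pi^{(1)}$ by $A$ and those of $\Pi^{(2)}$ by $B$, and read the labels in order of time. Away from the ends of the sample, a price cancels exactly when its two adjacent intervals lie in a single interval of the other input [3, Section 2.6]. We therefore call a point *nonextant* if it is the middle letter of a substring $AAA$ or $BBB$.

Let $F_T$ count the nonextant points in $(0,T]$. For inputs of rates $a$ and $b$, the *loss* is
$$\liminf_{T\to\infty}\frac{\mathbb E F_T}{(a+b)T}.$$
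For independent Poisson inputs it equals $f(a,b)$.

### 2.2 Our version

Throughout, $\Pi^{(1)}$ and $\Pi^{(2)}$ are homogeneous Poisson processes of rates $a\le b$.

A *clairvoyant adversary* may choose any coupling in which they are almost surely disjoint.

An *adaptive adversary* must in addition respect a filtration. One input, called *exogenous*, is a Poisson process with respect to that filtration. The points of the other, *controlled*, input are stopping times. Randomization is allowed.

Write $f_{\rm cl}(a,b)$ and $f_{\rm ad}(a,b)$ for the infima of the loss over these classes. Then $f_{\rm cl}\le f_{\rm ad}\le f$.

**Remark.** Two Poisson processes with respect to the same filtration are independent if they have no common point [12, Chapter XII]. The adversary of [3] is thus the case in which both inputs are exogenous.

### 2.3 Concrete example

Take a stationary renewal process whose spacings have the gamma law of shape $1/2$ and rate $a$. Label its points alternately, choosing between the two labellings by a fair coin.

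Two spacings add up to an $\mathrm{Exp}(a)$ variable, so each label forms a Poisson process of rate $a$. The word is $\ldots ABABAB\ldots$, and no point is nonextant. Hence $f_{\rm cl}(a,a)=0$, whereas $f(a,a)=1/4$.

We claim no novelty for this elementary example. The difficulty lies in unequal rates.

### 2.4 Gaps and ties

A *gap* is an interval between consecutive points of one input.

Our constructions first produce a *tied pair*. This consists of Poisson processes $\Pi^{(1)}\subset\Pi^{(2)}$ and a possibly random choice, at each common point, of the order $AB$ or $BA$. A tied pair has a word, and therefore a loss.

**Lemma 1.** *Let $\tau_n$ be the $n$th point of an input of rate $c$. For any disjoint or tied pair, the loss equals $\frac{c}{a+b}\liminf_n \mathbb EF_{\tau_n}/n$.*

*Proof.* Let $M(t)$ count all letters up to time $t$. Then
$$|F_{\tau_n}-F_{n/c}|/n\le|M(\tau_n)-M(n/c)|/n.$$
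The right side tends to zero almost surely, by the strong law for each input. It is bounded in $L^2$, because $\sup_t M(t)/(1+t)$ has all moments and $\tau_n/n$ is bounded in $L^4$. So its mean tends to zero. ∎

**Lemma 2.** *The loss of a tied pair is at least $f_{\rm cl}$. It is at least $f_{\rm ad}$ if the pair is generated adaptively and the controlled letter comes second in every tie.*

*Proof.* Fix $T$. Move each letter $A$ in $(0,T]$ a distance $\eta$ to its prescribed side. The moved points almost surely avoid $\Pi^{(2)}$. With probability tending to one as $\eta\to0$, they stay in $(0,T]$ and produce the prescribed word.

For each number of points and each vector of sides, the original positions have a sub-probability density. Translation is continuous in $L^1$, so the law of the moved set tends to the Poisson law in total variation.

By maximal coupling, we can make the moved set exactly Poisson by resampling it independently on an event of probability $o(1)$. The resampling law is absolutely continuous with respect to the Poisson law, so no ties arise. By Cauchy–Schwarz, the expected number of substrings $AAA$ and $BBB$ is at most $\mathbb EF_T+o(1)$.

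Now concatenate independent copies. Each junction adds at most two nonextant points. Hence $f_{\rm cl}\le(\mathbb EF_T+2)/((a+b)T)$, which gives the first claim.

For the second, delay the controlled input by $\eta$ and fill $(0,\eta]$ with independent Poisson points of the same rate. The new pair is adaptive and disjoint. Two letters change order only if they sit at distinct points of $\Pi^{(2)}$ within distance $\eta$. There are $O(\eta)$ such pairs per unit time on average, and each adjacent transposition affects at most four letters. Let $\eta\to0$. ∎

### 2.5 Adaptive adversary, exact data point loss

**Theorem 3.** *Let $a<b$ and $\theta=1-a/b$. Whichever input is controlled, the infimum of the loss over adaptive adversaries is*
$$f_{\rm ad}(a,b)=\frac{b-a}{a+b}\,\theta^{1/\theta}.$$
*Also, $f_{\rm ad}(a,a)=0$.*

*Proof.* For equal rates, apply Lemma 2 to two identical inputs. Otherwise put $d=b-a$ and define $x$ by $e^{-dx}=\theta$. Then
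$$e^{-bx}=\theta e^{-ax}=\theta^{1/\theta}.$$

*Slower input controlled: lower bound.* Consider an $A$-gap, of length $X\sim\mathrm{Exp}(a)$. Let $N(t)$ count the points $B$ in the first $t$ time units after its start. In the shifted filtration, $N$ is Poisson of rate $b$ and $X$ is a stopping time.

The gap contains $(N(X)-2)^+$ nonextant points. By the compensation formula,
$$\mathbb E(N(X)-2)^+=b\int_0^\infty\mathbb P(X>t,\ N(t)\ge2)\,dt. \tag{1}$$

Suppose that $t>x$, $X>t$ and $N(t)\le1$. Then either $X>x$ and nothing arrives in $(x,t]$, or $N(x)=0$ and exactly one point arrives in $(x,t]$. Therefore
$$\mathbb P(X>t,\ N(t)\le1)\le e^{-ax}e^{-b(t-x)}+b(t-x)e^{-bt}. \tag{2}$$
Subtract this from $\mathbb P(X>t)=e^{-at}$ and integrate over $t>x$. This shows that (1) is at least
$$\frac ba e^{-ax}-e^{-ax}-e^{-bx}=\frac da\,\theta^{1/\theta}. \tag{3}$$
Lemma 1 gives the lower bound.

*Slower input controlled: construction.* End each $A$-gap at a point $B$, writing the tie as $BA$. If the first $B$ of the gap arrives at age $t$, stop with probability $s_1(t)$. At any later $B$, stop with probability $s_2(t)$. Here
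$$s_1(t)=(1-\theta e^{dt})^+,\qquad s_2(t)=\min\Big\{1,\frac{1-\theta}{1-e^{-dt}}\Big\}.$$

The survival function $S$ of the gap satisfies
$$S'=-b\big[s_1e^{-bt}+s_2(S-e^{-bt})\big],\qquad S(0)=1.$$
Substitution on each side of $x$ shows that its unique solution is $e^{-at}$. Successive gaps are independent, so the controlled input is Poisson of rate $a$.

Before age $x$ the rule never passes a second $B$, so the integrand of (1) vanishes there. After age $x$ it never stops at a first $B$, so (2) is an equality. Thus (3) is attained. There is no $AAA$, and Lemmas 1 and 2 finish this case.

*Faster input controlled: lower bound.* Call a $B$-gap *empty* if it contains no $A$. By optional stopping, a $B$-gap contains $a/b$ points $A$ on average. It is therefore empty with some probability $\rho\ge\theta$.

Let $Y\sim\mathrm{Exp}(b)$ be the length of the next gap, and let $N$ now count the points $A$ from its start. By the compensation formula, the probability that the first gap is empty and the second is not equals
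$$a\int_0^\infty\mathbb P(\text{first gap empty},\ N(t)=0,\ Y>t)\,dt
\le a\int_0^\infty\min\{\rho e^{-at},e^{-bt}\}\,dt.$$
So both are empty with probability at least
$$a\int_0^\infty(\theta e^{-at}-e^{-bt})^+dt=\theta\cdot\theta^{1/\theta}. \tag{4}$$
Their common endpoint is then nonextant. Apply Lemma 1 and use $b\theta=d$.

*Faster input controlled: construction.* Copy every $A$, writing the tie as $AB$. After each $B$, set an alarm $U$. If it rings before the next $A$, insert an *extra* $B$.

Draw $U$ from $\mathrm{Exp}(d)$ conditioned on $U>x$ if the last $B$ was extra, and conditioned on $U\le x$ otherwise. Treat time zero as extra with probability $\theta$.

Suppose that the last $B$ is extra with probability $\theta$, independently of all earlier $B$-gaps. Since $e^{-dx}=\theta$, the alarm is then $\mathrm{Exp}(d)$ and independent of those gaps. It competes with an independent $\mathrm{Exp}(a)$ waiting time. So the next gap is $\mathrm{Exp}(b)$, and its endpoint is extra with probability $\theta$, independently of all $B$-gaps so far. By induction, the controlled input is Poisson of rate $b$.

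There is no $AAA$. A point $B$ is nonextant exactly when it and the next $B$ are both extra. This has probability $\int_x^\infty de^{-du}e^{-au}\,du=\theta e^{-bx}$, which equals (4). Lemmas 1 and 2 finish the proof. ∎

### 2.6 Clairvoyant adversary, unavoidable data point loss

**Proposition 4.** *For $a\le b$ and every $x>0$,*
$$(a+b)f_{\rm cl}(a,b)\ \ge\ \max\left\{b-2a,\ \frac{e^{-ax}-e^{-bx}\big(1+bx+\tfrac12b^2x^2\big)}{x}\right\}.$$

*Proof.* All but at most two letters of each run of $B$'s are nonextant. The number of runs meeting $(0,T]$ exceeds the number of $A$'s there by at most one. This gives the first bound.

A window of length $x$ contains no $A$ with probability $e^{-ax}$. It contains at most two $B$'s with probability $e^{-bx}(1+bx+b^2x^2/2)$. If the first event occurs and the second does not, the window contains a nonextant point. Summing over disjoint windows gives the second bound. ∎

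**Corollary 5.** *We have $f_{\rm cl}(a,b)=0$ if and only if $a=b$. As $a/b\to0$, both $f_{\rm cl}$ and $f_{\rm ad}$ equal $\frac{b-2a}{a+b}+O((a/b)^3)$.*

*Proof.* If $a<b$, the second bound is positive for large $x$. Section 2.3 covers $a=b$. With $z=a/b$, Theorem 3 gives
$$(a+b)f_{\rm ad}=b(1-z)^{2+z/(1-z)}=b\big(1-2z+O(z^3)\big).$$
Compare this with the first bound. ∎

Near equal rates, Proposition 4 lies far below Theorem 3. We now show that for the clairvoyant adversary the proposition is essentially sharp.

### 2.7 Algorithm for the clairvoyant adversary

Rescale time so that $a=1$ and $b=1+\delta$. Throughout this section, $\delta$ is sufficiently small. Put $\Lambda=\log(1/\delta)$, and let $L$ be the larger positive root of
$$e^{\delta L}=L^2/2. \tag{5}$$
Taking logarithms gives
$$\delta L=2\Lambda+2\log\Lambda+\log2+o(1). \tag{6}$$

We shall cut each $A$-gap into pieces, which become the $B$-gaps. An $A$-gap has density $e^{-x}$, and a sum of three $B$-gaps has density $b^3x^2e^{-bx}/2$. This suggests that three pieces suffice up to length about $L$.

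There are two obstacles. A gap with three pieces has no room for the letters $B$ tied to its endpoints. Also, planned cuts spoil the independence of the pieces. We meet the first with a flag, and the second with additional, compensating cuts.

#### 2.7.1 Weights

Set
$$\varepsilon=\delta^3L^2\sim4\delta\Lambda^2,\qquad \kappa=1-7\varepsilon,\qquad K=2\Lambda.$$
Let $\chi$ be $0$ on $[0,K]$, $1$ on $[2K,\infty)$, and linear in between. Define
$$V(x)=b^3\iint_{y,z\ge0,\ y+z\le x}\mathbf 1\{y\ge2K\}\,\chi(z)\,dy\,dz,$$
$$D(x)=\sum_{j\ge3}\frac{(\delta x)^j}{j!},\qquad h(x)=\frac{e^{\delta x}-1}{b^2x}.$$

Decompose $e^{\delta x}-1=m_2+m_3+m_4$ by taking
$$m_2=\min\{e^{\delta x}-1,\ \varepsilon b^2x\},\qquad m_3=\min\{e^{\delta x}-1-m_2,\ \kappa V\}.$$
Put $W_2=m_2/(b^2x)$, $W_3=m_3/V$ and $W_4=m_4/D$, with $0/0=0$.

**Lemma 6.**

1. *$W_2,W_3,W_4$ are nondecreasing and bounded by $\varepsilon,\kappa,1$, respectively.*
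2. *$W_3$ is $\varepsilon$-Lipschitz.*
3. *For $x\le3/\delta$ we have $m_3=m_4=0$. For $x\ge3/\delta$ we have $V(x)\ge x^2/4$.*
4. *$W_4(x)=0$ for $x\le L-27\varepsilon/\delta$.*

The proof is in the appendix.

For pieces $y_1,\dots,y_N$ with sum $x$, define
$$w_2=W_2(x),\qquad w_3=W_3(x)\,\mathbf 1\{y_2\ge2K\}\,\chi(y_3),\qquad w_N=W_4(x)\frac{\delta^{N-1}}{b^N}\quad(N\ge4).$$
Each $w_N$ is nondecreasing in every argument.

Let $\mu$ be the measure on tuples of length $N\ge2$ with densities
$$w_N(y_1,\dots,y_N)\prod_{i=1}^N be^{-by_i}. \tag{7}$$
Integrate over the tuples with sum $x$. The cases $N=2$, $N=3$ and $N\ge4$ contribute $m_2e^{-bx}$, $m_3e^{-bx}$ and $m_4e^{-bx}$. So under $\mu$ the sum has density $e^{-x}-e^{-bx}$, and the total mass is $\delta/b$. Given the sum $x$, the tuple is a pair with probability
$$q(x)=\frac{m_2(x)}{e^{\delta x}-1}.$$

#### 2.7.2 Blocks and flags

We generate pieces $Y_1,Y_2,\dots$ in consecutive *blocks*. The ends of all pieces form $\Pi^{(2)}$, and the ends of blocks form $\Pi^{(1)}$.

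Time zero is unflagged. The end of a block is *flagged* in exactly two cases:

- the block has three pieces and its start is unflagged;
- the block has two pieces and its start is flagged.

Write the tie as $AB$ at a flagged end and as $BA$ otherwise. For example, blocks with $3,2,1$ pieces give the word $BBABBABBA$.

The $A$-gap of a block with $N$ pieces contains
$$N-1+\mathbf 1\{\text{start flagged}\}+\mathbf 1\{\text{end unflagged}\}$$
letters $B$. This number is always positive, so $AAA$ never occurs. It exceeds two only for the following *bad* blocks:

- a block with three pieces and a flagged start, which has two nonextant points;
- a block with $N\ge4$ pieces, which has at most $N-1$.

Let $\mathcal G_n=\sigma(Y_1,\dots,Y_n)$. This records the pieces but not their grouping. Let $C_n$ be the event that a block ends with $Y_n$, with $C_0$ certain. On $C_n$ we say that the next block *starts at index $n$*. Put
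$$r_n=\mathbb P(C_n\mid\mathcal G_n),\qquad \pi_n=\mathbb P(C_n,\text{ end flagged}\mid\mathcal G_n).$$
These functions are determined by the rules for blocks starting before index $n$. They may therefore be used in the rule at index $n$.

**Algorithm.** On $C_n$, use fresh randomness to draw the next block.

1. With probability $1/b$ the block is *plain*. Draw $X\sim\mathrm{Exp}(b)$. Independently, draw $U\in(0,\infty]$ with a $\mathcal G_n$-measurable survival function $S_n$, to be chosen below. If $U<X$, cut the block into $(U,X-U)$. Otherwise it is the single piece $X$.

2. With probability $\delta/b$ the block is *planned*. Draw its length $x$ with density proportional to $e^{-x}-e^{-bx}$, and put $s=\pi_n/r_n$.
   - If the start is flagged, make the block a pair with probability $\min\{1,q(x)/s\}$.
   - Otherwise, make it a pair with probability $(q(x)-s)^+/(1-s)$.

   Given $x$ and this decision, draw the pieces from the corresponding conditional law of $\mu$.

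A case with a zero denominator has probability zero.

Given the entire past, the block length has density $e^{-bx}+(e^{-x}-e^{-bx})=e^{-x}$. Hence $\Pi^{(1)}$ is Poisson of rate $1$.

Averaged over the flag, the probability of a pair is $\min\{s,q\}+(q-s)^+=q$. Hence, given $\mathcal G_n$ and $C_n$, a planned block has exactly the sub-probability law $\mu$.

#### 2.7.3 Making the second input Poisson

Let $\sigma_n$ be the conditional probability, given $\mathcal G_n$, that $Y_n$ is the first piece of a plain block that was cut. Put $\sigma_0=0$.

**Lemma 7.** *The functions $S_n$ can be chosen so that $Y_1,Y_2,\dots$ are independent $\mathrm{Exp}(b)$ variables, and so that $r_n\ge1/2$ and $\sigma_n\le1/8$ for all $n$.*

*Proof.* Let $\xi,\xi_1,\xi_2,\dots$ be auxiliary independent $\mathrm{Exp}(b)$ variables, and let $\mathbb E_\xi$ average over them only. Define
$$\varphi_n(y)=\sigma_n+\sum_{N\ge2}\ \sum_{k=0}^{\min(N-1,n)}r_{n-k}\,\mathbb E_\xi\, w_N(Y_{n-k+1},\dots,Y_n,y,\xi_1,\dots,\xi_{N-k-1}). \tag{8}$$
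This function is nondecreasing.

We argue by induction. Suppose that $S_0,\dots,S_{n-1}$ have been chosen and that $Y_1,\dots,Y_n$ are independent $\mathrm{Exp}(b)$. If $n\ge1$, suppose also that
$$\sigma_n=\mathbb E_\xi\big[\varphi_{n-1}(Y_n+\xi)-\varphi_{n-1}(Y_n)\big]. \tag{9}$$

*Step 1: the meaning of $\varphi_n$.* Let $Z_n$ be the event that a plain block starts at index $n$. Outside $Z_n$ there are two possibilities:

- $Y_{n+1}$ is the second piece of a plain block. It is then $\mathrm{Exp}(b)$, by lack of memory.
- $Y_{n+1}$ is piece $k+1$ of a planned block starting at index $n-k$. Given $\mathcal G_{n-k}$, such a block has density $r_{n-k}$ times (7).

In the second case, divide by the density of $Y_{n-k+1},\dots,Y_n$, which is known by induction, and integrate out the later pieces. Summing over all cases gives
$$\mathbb P(Y_{n+1}\in dy,\ Z_n^c\mid\mathcal G_n)=\varphi_n(y)\,be^{-by}\,dy. \tag{10}$$

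*Step 2: $\varphi_n\le1$.* Write $\varphi_n=\sigma_n+t_n+e_n$, where
$$t_n(y)=r_{n-2}\,w_3(Y_{n-1},Y_n,y)$$
is the term $N=3$, $k=2$ of (8), and $t_n=0$ for $n<2$.

Each other term with $N=3$ contains a factor $\chi(\xi_i)$, of mean at most $e^{-bK}\le\delta^2$. Therefore
$$0\le e_n\le2\varepsilon+2\delta^2+\sum_{N\ge4}N\delta^{N-1}\le3\varepsilon.$$

The same bound holds for $e_{n-1}$. Now use (9), the Lipschitz bounds for $W_3$ and $\chi$, and the constancy of $\chi$ beyond $2K$. They give
$$\sigma_n\le4\varepsilon+K^{-1}\mathbf 1\{Y_n<2K\}\le\tfrac18.$$
On the other hand, $t_n\le\kappa\mathbf 1\{Y_n\ge2K\}$. The two indicators are complementary, so
$$\varphi_n\le7\varepsilon+\max\{\kappa,K^{-1}\}=1.$$

*Step 3: compensation.* Put $H_n(u)=\mathbb E_\xi\varphi_n(u+\xi)$. This function is absolutely continuous, nondecreasing and at most $1$. By (10),
$$\mathbb P(Y_{n+1}>u,\ Z_n^c\mid\mathcal G_n)=H_n(u)e^{-bu}.$$
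At $u=0$ this reads $H_n(0)=1-r_n/b$. Since $H_n(0)\le\sigma_n+\delta^2+3\varepsilon\le1/2$, we obtain $r_n\ge1/2$.

Choose the survival function
$$S_n(u)=\frac{1-H_n(u)}{1-H_n(0)}.$$
Then $\mathbb P(Y_{n+1}>u,\ Z_n\mid\mathcal G_n)=(1-H_n(u))e^{-bu}$. Adding the two contributions shows that $Y_{n+1}$ is $\mathrm{Exp}(b)$ given $\mathcal G_n$.

Finally, given $\mathcal G_n$, a plain block starts at index $n$ and is cut at $u$ with density
$$H_n'(u)e^{-bu}=\big(H_n(u)-\varphi_n(u)\big)\,be^{-bu}.$$
Dividing by the density of $Y_{n+1}$ gives (9) for $n+1$. ∎

#### 2.7.4 Counting nonextant data points

We need a high moment of $\pi_n$. Let $p=b/\delta=1+1/\delta$, so that $(e^{\delta x})^pe^{-bx}=1$.

**Lemma 8.** *For every $n$, $\|\pi_n\|_p\le2\delta^2$.*

*Proof.* We have $\pi_0=\pi_1=\pi_2=0$. A flagged end comes from a triple, from a planned pair with a flagged start, or from a cut plain block with a flagged start. Computing as in Step 1 above gives, for $n\ge3$,
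$$\pi_n\le w_3(Y_{n-2},Y_{n-1},Y_n)+\pi_{n-2}\,h(Y_{n-1}+Y_n)+\frac{\pi_{n-2}}{r_{n-2}}\,\sigma_{n-1}. \tag{11}$$

For the second term, we bounded the probability of choosing a pair by one and used that its cut is uniform. For the third, we used that the plain rule ignores the flag and that its second piece is $\mathrm{Exp}(b)$. By Lemma 7, the third term is at most $\pi_{n-2}/4$.

Since $W_3\le e^{\delta x}/V$, Lemma 6 gives
$$\mathbb E\,w_3(Y_1,Y_2,Y_3)^p\le\int_{3/\delta}^\infty V^{1-p}\,dx\le\int_{3/\delta}^\infty\Big(\frac4{x^2}\Big)^{1/\delta}dx\le2\Big(\frac{4\delta^2}9\Big)^{1/\delta}\le\delta^{2p}.$$
Since $b^2h(x)e^{-\delta x}\le\min\{\delta,1/x\}$,
$$\mathbb E\,h(Y_1+Y_2)^p\le\int_0^\infty\min\{\delta,1/x\}^p\,x\,dx\le\delta^{p-2}\le4^{-p}.$$

The variable $\pi_{n-2}$ is independent of $(Y_{n-1},Y_n)$. Minkowski's inequality applied to (11) therefore yields
$$\|\pi_n\|_p\le\delta^2+\tfrac12\|\pi_{n-2}\|_p,$$
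and the claim follows by induction. ∎

**Theorem 9.** *Let $b/a=1+\delta$, and let $L$ be the larger positive root of $e^{\delta L}=L^2/2$. As $\delta\downarrow0$,*
$$\log\frac1{f_{\rm cl}(a,b)}=L+O\big(\log^2(1/\delta)\big).$$
*In particular,*
$$f_{\rm cl}=\left(\frac{(1+o(1))\,\delta^2}{2\log^2(1/\delta)}\right)^{1/\delta}=f_{\rm ad}^{\,2+o(1)}.$$

*Proof.* We may take $a=1$.

*Lower bound on the loss.* Apply Proposition 4 with $x=L+4$. By (5) and $1/L=o(\delta)$,
$$e^{-\delta x}\big(1+bx+\tfrac12b^2x^2\big)=e^{-4\delta}b^2\big(1+O(1/L)\big)\le1-\delta.$$
Hence
$$f_{\rm cl}\ge\frac{\delta e^{-L-4}}{(2+\delta)(L+4)}=e^{-L-O(\Lambda)}.$$

*Upper bound on the loss.* By Lemma 7, the algorithm produces a tied pair. We bound the expected number of nonextant points in a bad block starting at index $n$.

The probability of a planned block that has a flagged start and is not a pair equals
$$\mathbb E\int_0^\infty\big(\pi_n(e^{\delta x}-1)-r_nm_2(x)\big)^+e^{-bx}\,dx. \tag{12}$$
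As $\pi_n\le r_n$, a positive integrand requires $m_2(x)<e^{\delta x}-1$. In that case $x>3/\delta$ and $r_nm_2(x)=r_n\varepsilon b^2x\ge\varepsilon/\delta$. So the integrand is at most
$$\pi_ne^{-x}\,\mathbf 1\{\pi_ne^{\delta x}>\varepsilon/\delta\}.$$
By Lemma 8, (12) is at most
$$\Big(\frac\delta\varepsilon\Big)^{1/\delta}\,\mathbb E\pi_n^p\le\Big(\frac{2\delta^3}\varepsilon\Big)^{1/\delta}=\Big(\frac2{L^2}\Big)^{1/\delta}=e^{-L}.$$
Bad triples therefore contribute at most $2e^{-L}$.

By Lemma 6, blocks with $N\ge4$ pieces contribute at most
$$\int_0^\infty W_4(x)\sum_{j\ge3}j\,\frac{(\delta x)^j}{j!}\,e^{-bx}\,dx\le\int_{L-27\varepsilon/\delta}^\infty\delta xe^{-x}\,dx=e^{-L+O(\Lambda^2)}.$$

Both bounds are uniform in $n$. Lemma 1, applied to $\Pi^{(2)}$, and Lemma 2 now give $f_{\rm cl}\le e^{-L+O(\Lambda^2)}$.

The last assertions follow from (6) and from Theorem 3, which gives $\log(1/f_{\rm ad})=\Lambda/\delta+O(\Lambda)$. ∎

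### 2.8 Computational comparison

Table 1 evaluates the formulas at the four ratios of rates considered in [3], and at two ratios near one. No simulation is involved.

**Table 1.** Data point loss for Poisson inputs.

| $a/b$ | $1$ | $0.9$ | $0.8$ | $1/2$ | $1/4$ | $1/10$ |
|---|---|---|---|---|---|---|
| Independent, $f$ | 0.250 | 0.252 | 0.259 | 0.333 | 0.520 | 0.752 |
| Adaptive, $f_{\rm ad}$ | 0 | $5.3\cdot10^{-12}$ | $3.6\cdot10^{-5}$ | 0.083 | 0.409 | 0.728 |
| Bound $(b-2a)^+/(a+b)$ | 0 | 0 | 0 | 0 | 0.400 | 0.727 |

The value $f_{\rm cl}$ lies between the last two rows. For very unequal rates, almost all of the loss found in [3] is forced by the marginals. For similar rates, almost all of it is due to independence.

Theorem 9 and Corollary 5 describe $f_{\rm cl}$ at the two ends of the range. We have not determined its exact value at any fixed ratio other than one.

## Appendix

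### Computation I: proof of Lemma 6

The function $h$ is increasing and $W_2=\min\{h,\varepsilon\}$. Also $h(3/\delta)\le7\delta<\varepsilon$. So $m_3=m_4=0$ on $[0,3/\delta]$ and slightly beyond. From now on let $x\ge3/\delta$.

If $R$ is uniform on $[3K,4K]$, then $V(x)=\tfrac12b^3\,\mathbb E(x-R)^2$. Since $K\delta=o(\varepsilon)$,
$$V(x)\ge(1-\varepsilon)\frac{x^2}2,\qquad \frac{xV'(x)}{V(x)}\le\frac{2x}{x-4K}\le\frac52. \tag{13}$$
This proves part 3.

Put $u=e^{\delta x}-1-\varepsilon b^2x$, so that $W_3=\min\{\kappa,u^+/V\}$. We have
$$u'-\delta u=\delta+\varepsilon b^2(\delta x-1)>0.$$
Where $u>0$, it follows that $xu'/u\ge3>xV'/V$. Hence $W_3$ is nondecreasing. Where $0<W_3<\kappa$,
$$W_3'\le\frac{\delta e^{\delta x}}V\le\delta\,\frac{V+1+\varepsilon b^2x}V\le2\delta\le\varepsilon.$$
As $W_3$ is continuous, this proves part 2.

Next, $W_4=(u-\kappa V)^+/D=(1-v/D)^+$, where
$$v=(\varepsilon b^2-\delta)x+\kappa V-\tfrac12\delta^2x^2>0.$$
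By (13), $3v-xv'\ge\tfrac12\kappa V-\tfrac12\delta^2x^2>0$. Thus $v/x^3$ decreases, while $D/x^3$ increases. So $W_4$ is nondecreasing and at most $1$, which completes part 1.

Finally, suppose that $x\le L$ and $W_4(x)>0$. Then $e^{\delta x}>\kappa V\ge(1-8\varepsilon)x^2/2$. The function $\delta x-\log(x^2/2)$ vanishes at $L$ and has derivative at least $\delta/3$ on $[3/\delta,\infty)$. Therefore
$$-\tfrac13\delta(L-x)\ \ge\ \delta x-\log(x^2/2)\ >\ \log(1-8\varepsilon)\ \ge\ -9\varepsilon.$$
So $x>L-27\varepsilon/\delta$, which proves part 4. ∎
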